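\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Estimating the Von Neumann Entropy of Any Density Matrix\\ in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kontopoulou, Dexter, Szpankowski, Grama and Drineas estimated the von Neumann entropy of a density
matrix with $N$ non-zero entries, up to relative error $\epsilon$, in time roughly $N/\epsilon^2$
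times the condition number. They asked whether the assumption on the spectrum can be removed at no
cost in running time. We show that it can, and that the running time can be lowered as well. For
every real or complex density matrix, we achieve relative error $\epsilon$ in time
$\OO(N)+\tO(N^{1-c\epsilon}/\sqrt{\epsilon}+\sqrt{N}/\epsilon^2)$, where $c>0$ is an absolute
constant. For fixed $\epsilon$, all the work beyond a constant number of passes over the input is
sublinear. The algorithm combines an unbiased trace estimator that reads only parts of a few rows
per Taylor term with a proof that large diagonal entries can be clipped when small eigenvalues are
being counted.
\end{abstract}

\section{Introduction}

A density matrix is a Hermitian positive semidefinite matrix $R\in\mathbb{C}^{n\times n}$ of trace
one. If $p_1\ge\dots\ge p_n\ge0$ are its eigenvalues, its \emph{von Neumann entropy} is
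\[
\HH(R)=\sum_{i=1}^n\phi(p_i),\qquad \phi(x)=x\ln(1/x),\quad\phi(0)=0 .
\]
Diagonalizing a large sparse matrix costs far more than reading it. It is therefore natural to ask
for an approximation to $\HH(R)$ in time proportional to $N=\nnz(R)$, the number of non-zero entries.

The main theorem of Kontopoulou et al.~\cite[Theorem 2]{KDSGD} gives one for well-conditioned
matrices. If $R$ is real and all $p_i\ge\ell>0$, their Taylor series algorithm has relative error
$2\epsilon$, with probability $1-2\delta$, in time
\begin{equation}\label{eq:old}
\OO\left(\left(\frac{u}{\ell}\cdot\frac{\ln(1/\epsilon)}{\epsilon^2}+\ln n\right)\ln(1/\delta)\cdot N\right),
\end{equation}
where $u\in[p_1,6p_1]$. The ratio $u/\ell$ can be arbitrarily large, and singular matrices are
excluded. Removing such assumptions while keeping the running time is the principal open problem
of~\cite{KDSGD}. This paper solves it.

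\subsection{Background}\label{sec:background}

The input is the list of non-zero entries of $R$. We work in exact arithmetic and charge unit cost
for arithmetic operations, elementary functions, rounding and drawing a uniform random number.
Running times are expected values. After $\OO(k)$ preprocessing, the alias method~\cite{Vose}
samples from a distribution on $k$ points in constant time. We write $A\preceq B$ if $B-A$ is
positive semidefinite, and $\|x\|_M^2=x^*Mx$. The notation $\tO$ hides powers of $\ln(n/\epsilon)$.
We assume $n\ge2$ and $0<\epsilon,\delta\le1/2$, and we fix
\[
L=\ln(1/\epsilon),\qquad q=\lceil\log_2(1300/\epsilon)\rceil=\OO(L),\qquad\gamma=2^{-q}=\Theta(\epsilon).
\]

Our subroutines accept slightly more general inputs. We call a density matrix
\emph{$N$-structured} if it is given as $R=W-zz^*$, where $z$ is a vector and $W$ is a Hermitian
matrix supported on a symmetric set $\Omega$ of at most $N$ positions that includes the diagonal.
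If $R_{ii}=0$, then row and column $i$ of $R$ vanish, and we delete them. Hence we always assume
that $d_i=R_{ii}>0$ for all $i$, and $n\le N$. The input itself is then $N$-structured, with $z=0$.

Let $D=\diag(d_1,\dots,d_n)$, let $\psi_i$ be orthonormal eigenvectors for the $p_i$, and put
$v_i=R^{1/2}e_i/\sqrt{d_i}$. Then
\begin{equation}\label{eq:mixture}
\|v_i\|=1,\qquad v_i^*v_j=\frac{R_{ij}}{\sqrt{d_id_j}},\qquad R=\sum_{i=1}^nd_i\,v_iv_i^* .
\end{equation}
Thus $R$ is a mixture of the pure states $v_i$, with the known probabilities $d=(d_1,\dots,d_n)$.
We never form these states; we only use their inner products. Finally, for a density matrix $P$ let
$t_k(P)=\tr\big(P(I-P)^k\big)$. These numbers are non-negative and non-increasing in $k$, and the
Taylor series of the logarithm gives
\begin{equation}\label{eq:taylor}
\HH(P)=\sum_{k\ge1}t_k(P)/k .
\end{equation}

Our estimators have error $\OO(\gamma)(1+\HH)$. This is not a relative error when $R$ is nearly
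pure. The following lemma, proved in Section~\ref{sec:pure}, closes the gap.

\begin{lemma}\label{lem:wrap}
Given a density matrix $R$ and a randomized routine $\mathcal A$, Algorithm~\ref{alg:wrap} spends
time $\OO(N+\sqrt N L^2/\epsilon^2)$ and makes at most one call to $\mathcal A$, on an
$N$-structured density matrix $R'$.
\begin{enumerate}
\item[(a)] Either $R'=R$ or $p_1>3/4$. The dimension and rank of $R'$ are at most those of $R$, and
its smallest non-zero eigenvalue is at least that of $R$.
\item[(b)] If $\E|\mathcal A(R')-\HH(R')|\le13\gamma\,(1+\HH(R'))$ for every such $R'$, then the
output is within $\epsilon\HH(R)$ of $\HH(R)$ with probability at least $0.9$.
\end{enumerate}
\end{lemma}

By the \emph{boosted version} of $\mathcal A$ we mean the median of $\OO(\ln(1/\delta))$ independent
runs of Algorithm~\ref{alg:wrap}. By Hoeffding's inequality, it raises the probability in (b) to
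$1-\delta$.

\subsection{Trace estimators}

We use one classical estimator~\cite{Hut}. Its mean and variance follow by expanding the quadratic
form.

\begin{lemma}\label{lem:hutch}
Let $B$ be Hermitian and let $g$ be uniform in $\{-1,1\}^n$. Then $\E\,g^*Bg=\tr B$ and
$\Var(g^*Bg)\le2\tr B^2$.
\end{lemma}

Applied to the series~\eqref{eq:taylor}, an estimator of this type spends a full matrix-vector
product on each term. Section~\ref{sec:taylor} develops a cheaper one.

\subsection{Our contributions}

Our \emph{first} algorithm (Section~\ref{sec:taylor}) replaces each factor $I-R$
in~\eqref{eq:taylor} by a random projection $I-v_iv_i^*$ with the same expectation. One term then
costs $\OO(\sqrt N)$ rather than $N$. We show that the variances caused by the projections, summed
over all the terms, are bounded by a constant. This already improves~\eqref{eq:old}: the condition
number and $1/\epsilon^2$ no longer multiply (Theorem~\ref{thm:taylor}).

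Our \emph{second} algorithm (Section~\ref{sec:clip}) gives the main result,
Theorem~\ref{thm:main}. With no assumption on the spectrum, the entropy or the sparsity pattern, it
attains relative error $\epsilon$ with constant probability in time
\[
\OO(N)+\tO\left(\frac{N^{1-c\epsilon}}{\sqrt\epsilon}+\frac{\sqrt N}{\epsilon^2}\right).
\]
The key step is Lemma~\ref{lem:clip}. When we measure the contribution of eigenvalues of size about
$\lambda$, we may clip all the weights $d_i$ in~\eqref{eq:mixture} at about
$\lambda^{1+\gamma}/\gamma$. The total error over all scales $\lambda$ is only
$\OO(\gamma)(1+\HH(R))$. After clipping, no row has to be visited often.

\subsection{Prior work}

Polynomial approximation was combined with trace estimation for this problem in~\cite{WBS}, and
relative error bounds were proved in~\cite{KDSGD}. Lanczos quadrature~\cite{UCS} and
Hutch++~\cite{MMMW} reduce the number of matrix-vector products to $\tO(\sqrt{p_1/p_n}/\epsilon)$,
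which still depends on the spectrum. Benzi, Rinelli and Simunec~\cite{BRS} compute the entropy with
such estimators and rational Krylov methods, which need shifted linear solves.

The closest earlier work without spectral assumptions is that of Musco, Netrapalli, Sidford, Ubaru
and Woodruff~\cite{MNSUW}. Following~\cite{HNO}, they reduce the entropy to Schatten norms of order
close to one. Their running time is $\tO((n^{1/3}N+n\sqrt N)\poly(1/\epsilon))$ when the rows are
uniformly sparse. Derezi\'nski and Sidford~\cite{DS} estimate these norms in time
$\tO(n^2\poly(1/\epsilon))$, which is nearly linear for dense inputs. Both papers treat singular
values of general matrices, whereas we rely on positive semidefiniteness. The idea of evaluating
spectral sums with stochastic solvers for shifted systems comes from~\cite{MNSUW}. When all rows are
about equally sparse, coordinate descent fits that framework directly. Clipping is what lets us
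handle arbitrary sparsity patterns and go below one pass per shift.

Several other ingredients are borrowed. The projections in Algorithm~\ref{alg:proj} are randomized
Kaczmarz steps~\cite{SV}. For diagonal $R$ and a single starting state, the resulting estimate
of~\eqref{eq:taylor} is the waiting-time estimator of~\cite{MS}. Expanding the product of
projections gives sums over increasing cycles, like the moment estimators of~\cite{KV}. Charging each
matrix entry to only one of its two indices is a device from subgraph counting~\cite{CN}. Treating
one dominant probability separately goes back to~\cite{HNO}, and we locate it with the block
stochastic power method~\cite{MCJ}. Accelerated coordinate descent~\cite{Nes,LS,AQRY} and a standard
quadrature bound are recalled, with proofs, in the Appendix.

\section{An approach via sampled Taylor series}\label{sec:taylor}

\subsection{Algorithm and Main Theorem}

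Algorithm~\ref{alg:proj} estimates the numbers $t_k(P)$ for any mixture $P=\sum_i\pi_iv_iv_i^*$.
Algorithm~\ref{alg:taylor} applies it to dyadic blocks of the Taylor series. The damping factor
$\rho$ is needed only in Section~\ref{sec:clip}.

\begin{algorithm}[h!]
\caption{A trace estimator based on products of projections.}\label{alg:proj}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a distribution $\pi$ on $\{1,\dots,n\}$ and integers $b,m\ge1$.
\STATE Draw indices $j_1,\dots,j_b,i_1,\dots,i_m$ from $\pi$ and uniform signs
$\sigma_1,\dots,\sigma_b$, all independently.
\STATE Set $x_0=b^{-1/2}\sum_{s=1}^b\sigma_sv_{j_s}$, and $x_k=(I-v_{i_k}v_{i_k}^*)x_{k-1}$ for
$k=1,\dots,m$.
\STATE \textbf{OUTPUT:} $X_k=\re(x_0^*x_k)$ for $k=0,\dots,m$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{A sampled Taylor series.}\label{alg:taylor}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} an $N$-structured density matrix $R$, $\rho\in(0,1]$, and an integer $m\ge1$.
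\FOR{$j=0,\dots,\lfloor\log_2m\rfloor$}
\STATE Set $K=2^j$. Set $s_j=2q\cdot2^{2q-j}$ if $j<2q$, and $s_j=1$ otherwise.
\STATE Run Algorithm~\ref{alg:proj} on $(d,K,2K)$, independently $s_j$ times. Let $S_j$ be the
average over these runs of $\sum_{k=K}^{\min\{m,2K-1\}}\rho^kX_k/k$.
\ENDFOR
\STATE \textbf{OUTPUT:} $\widehat S=\sum_jS_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:taylor}
Let $R$ be a density matrix with $N$ non-zero entries. Set $m=\lceil q/\ell\rceil$ if all its
non-zero eigenvalues are at least $\ell$, or $m=\lceil r/\gamma\rceil$ if its rank is at most $r$.
The boosted version of Algorithm~\ref{alg:taylor} with $\rho=1$ returns $\hH$ such that, with
probability at least $1-\delta$, $|\hH-\HH(R)|\le\epsilon\HH(R)$. Its running time is
\[
\OO\left(\left(N+m\cdot\min\{\sqrt N,\,p_1N\}+\frac{\sqrt N\,L^2}{\epsilon^2}\right)\ln(1/\delta)\right).
\]
\end{theorem}

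Two cases are worth spelling out. Under the hypothesis of~\eqref{eq:old}, the middle term is
$\OO(NL\,p_1/\ell)$, with no power of $1/\epsilon$. For rank $r$ and constant $\delta$, the time is
$\OO(N+\sqrt N(r/\epsilon+L^2/\epsilon^2))$. The low-rank algorithm of~\cite[Theorem 10]{KDSGD} takes
time $\OO(N+nr^4/\epsilon^4)$ and has an additive error term.

\subsection{Proof of Theorem~\ref{thm:taylor}}

We first bound the variance of Algorithm~\ref{alg:proj}, and then its cost.

\begin{lemma}\label{lem:var}
Let $P=\sum_i\pi_iv_iv_i^*$. The outputs of Algorithm~\ref{alg:proj} satisfy $\E X_k=t_k(P)$.
Moreover, if $0\le c_k\le\bar c$ for all $k$ and $\sum_kc_k\le\bar c\,b$, then
\[
\Var\Big(\sum_{k=0}^mc_kX_k\Big)\le4\bar c^{\,2}b .
\]
\end{lemma}

\begin{proof}
Extend $i_1,i_2,\dots$ to an infinite independent sequence. Put $\Pi_0=I$ and
$\Pi_k=(I-v_{i_k}v_{i_k}^*)\Pi_{k-1}$. Then $\|\Pi_k\|\le1$, $\E\Pi_k=(I-P)^k$ and $\E x_0x_0^*=P$.
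Since $x_0$ and $\Pi_k$ are independent, $Z_k=x_0^*\Pi_kx_0$ has mean $t_k(P)$. For complex $Z$ we
write $\Var Z=\E|Z-\E Z|^2$, so that $\Var X_k\le\Var Z_k$.

Let $\beta_k=\E\tr(P\Pi_kP\Pi_k^*)\ge0$. Each $I-v_iv_i^*$ is an orthogonal projection, and therefore
\[
\E\tr(\Pi_{k+1}P\Pi_{k+1}^*)=\E\tr\big((I-P)\Pi_kP\Pi_k^*\big)=\E\tr(\Pi_kP\Pi_k^*)-\beta_k .
\]
Telescoping gives
\begin{equation}\label{eq:energy}
\sum_{k\ge0}\beta_k\le\tr P=1 .
\end{equation}

Condition on $\Pi_k$ and write
\[
Z_k=\frac1b\sum_sv_{j_s}^*\Pi_kv_{j_s}
+\frac1b\sum_{s<t}\sigma_s\sigma_t\big(v_{j_s}^*\Pi_kv_{j_t}+v_{j_t}^*\Pi_kv_{j_s}\big).
\]
The conditional mean is $\tr(P\Pi_k)$, and all the summands are uncorrelated. Those in the first
sum have modulus at most one. For $s\ne t$, the conditional mean of $|v_{j_s}^*\Pi_kv_{j_t}|^2$ is
$\tr(P\Pi_kP\Pi_k^*)$. The law of total variance thus gives
\begin{equation}\label{eq:totalvar}
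\Var Z_k\le\frac1b+2\beta_k+\Var\tr(P\Pi_k).
\end{equation}

To bound the last term, put $B_l=P(I-P)^l$ and reveal the indices one at a time. The conditional
mean of $\tr(P\Pi_k)$ given $i_1,\dots,i_j$ is
\[
\tr(B_{k-j}\Pi_j)=\tr(B_{k-j}\Pi_{j-1})-v_{i_j}^*\Pi_{j-1}B_{k-j}v_{i_j}.
\]
Only the last term depends on $i_j$. Hence the $j$-th increment of this martingale has variance at most
\[
\E|v_{i_j}^*\Pi_{j-1}B_{k-j}v_{i_j}|^2\le\E\|B_{k-j}\Pi_{j-1}^*v_{i_j}\|^2
=\E\tr(P\Pi_{j-1}B_{k-j}^2\Pi_{j-1}^*).
\]
For $p\in[0,1]$ we have $\sum_{l\ge0}p^2(1-p)^{2l}=p/(2-p)\le p$, so $\sum_lB_l^2\preceq P$. Summing
over all pairs $1\le j\le k$, first over $k$, we get
\[
\sum_{k\ge0}\Var\tr(P\Pi_k)\le\sum_{j\ge1}\beta_{j-1}\le1 .
\]
Together with~\eqref{eq:energy} and~\eqref{eq:totalvar}, this shows that $\Var X_k\le1/b+\nu_k$,
where $\nu_k\ge0$ and $\sum_k\nu_k\le3$. The triangle inequality for standard deviations and the
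Cauchy--Schwarz inequality now give
\[
\Var\Big(\sum_kc_kX_k\Big)\le\Big(\sum_kc_k\Big)\Big(\sum_kc_k\Var X_k\Big)
\le\bar c\,b\,(\bar c+3\bar c).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Let $R$ be $N$-structured. After $\OO(N)$ preprocessing, one can maintain the coefficients $y$ of a
vector $x=\sum_jy_jv_j$ under the operations ``add $\alpha v_i$ to $x$'' and ``return $v_i^*x$''.
If $i$ is drawn from any distribution $\pi$ in which $\pi_i$ is a non-decreasing function of $d_i$,
then an operation takes time $\OO(\chi(\pi))$, where
\[
\chi(\pi)=\min\Big\{\sqrt N,\ N\max_i\pi_i\Big\}.
\]
Given a constant-time sampler for such a $\pi$, Algorithm~\ref{alg:proj} takes time
$\OO((b+m)\chi(\pi))$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mixture}, $v_i^*x=(Cy)_i-\zeta_i\,\zeta^*y$, where $C=D^{-1/2}WD^{-1/2}$ and
$\zeta=D^{-1/2}z$. Say that $j$ \emph{follows} $i$ if $(d_j,j)$ is lexicographically larger than
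$(d_i,i)$. Let $\Omega_i$ consist of $i$ and of those $j$ with $(i,j)\in\Omega$ that follow $i$. One
pass over $\Omega$ builds all these lists.

We store $y$, the scalar $\zeta^*y$, and the partial sums $h_i=\sum_{j\notin\Omega_i}C_{ij}y_j$. To
return $v_i^*x$, we compute $h_i+\sum_{j\in\Omega_i}C_{ij}y_j-\zeta_i\zeta^*y$. A change in $y_i$
affects only $\zeta^*y$ and the sums $h_j$ with $j\in\Omega_i\setminus\{i\}$. Both operations
therefore cost $\OO(|\Omega_i|)$. Since $\pi_i\le\pi_j$ for $j\in\Omega_i$,
\[
\sum_i\pi_i|\Omega_i|\le\sum_{(i,j)\in\Omega}\sqrt{\pi_i\pi_j}
\le\sqrt N\Big(\sum_{i,j}\pi_i\pi_j\Big)^{1/2}=\sqrt N .
\]
The left side is also at most $N\max_i\pi_i$.

For Algorithm~\ref{alg:proj} we keep two copies of the structure, one for $x_0$ and one for $x_k$.
The identities
\[
x_0^*x_0=b^{-1/2}\sum_s\sigma_s\,v_{j_s}^*x_0,\qquad
x_0^*x_k=x_0^*x_{k-1}-\overline{(v_{i_k}^*x_0)}\,(v_{i_k}^*x_{k-1})
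\]
show that $\OO(1)$ operations per sampled index suffice. Afterwards we undo the additions, so the
next run needs no new initialization.
\end{proof}

\begin{lemma}\label{lem:taylor}
The output of Algorithm~\ref{alg:taylor} has mean $\sum_{k=1}^m\rho^kt_k(R)/k$ and satisfies
$\E|\widehat S-\E\widehat S|\le4\gamma$. The running time is $\OO(N+\chi(d)(m+q^2/\gamma^2))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var} with $\pi=d$, $P=R$, $b=K$ and $\bar c=1/K$. It gives the mean, and it
shows that one run for block $j$ has variance at most $4/2^j$. Hence
\[
\Var\widehat S\le\sum_{j<2q}\frac{4}{2q\cdot2^{2q}}+\sum_{j\ge2q}\frac4{2^j}=12\gamma^2\le(4\gamma)^2 .
\]
The time follows from Lemma~\ref{lem:cost}, because $\sum_js_j2^j\le4q^2/\gamma^2+2m$.
\end{proof}

We can now prove Theorem~\ref{thm:taylor}. By Lemma~\ref{lem:wrap}(a), the matrix $R'$ inherits the
hypothesis on $R$. In the first case $t_{k+m}(R')\le(1-\ell)^mt_k(R')$, so the terms
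of~\eqref{eq:taylor} with $k>m$ sum to at most $e^{-q}\HH(R')\le\gamma\HH(R')$, as in~\cite{KDSGD}.
In the second case $p(1-p)^k\le1/k$ gives $t_k(R')\le r/k$, so these terms sum to at most
$r/m\le\gamma$. By Lemma~\ref{lem:taylor}, the expected error is at most $5\gamma(1+\HH(R'))$, and
Lemma~\ref{lem:wrap}(b) applies.

Every diagonal entry of $R'$ is at most $\frac43p_1$, since either $R'=R$ or $p_1>3/4$. Thus
$\chi(d)=\OO(\min\{\sqrt N,p_1N\})$, which gives the running time. \qed

\section{An approach via diagonal clipping}\label{sec:clip}

With $r=n$, Theorem~\ref{thm:taylor} applies to every density matrix, but its middle term can be as
large as $n\sqrt N/\epsilon$. We now use the Taylor series of $R$ only for eigenvalues above
$a=\gamma^2$. Smaller eigenvalues are treated one dyadic scale at a time.

\subsection{Algorithm and Main Theorem}

Let $J=2q+\lceil\log_2n\rceil$. For $2q<j\le J$ define
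\[
I_j=[2^{-j},2^{-j+1}],\qquad\eta_j=\gamma\,2^{\lfloor\gamma j\rfloor},\qquad\theta_j=2^{-j}/\eta_j .
\]
The intervals $I_j$ tile $[2^{-J},a]$. At scale $j$ we clip the weights in~\eqref{eq:mixture} at
$\theta_j$. With $\Gamma_j=\diag(\min\{1,\theta_j/d_i\})$, let
\[
R_j=\sum_i\min\{d_i,\theta_j\}\,v_iv_i^*=R^{1/2}\Gamma_jR^{1/2},\qquad
f_j(\lambda)=\tr\big(R_j(R_j+\lambda I)^{-1}\big).
\]
Note that $R_j$ has the same eigenvalues as the explicit matrix $\Gamma_j^{1/2}R\,\Gamma_j^{1/2}$.
Algorithm~\ref{alg:main} integrates $f_j$ over $I_j$ numerically. It estimates each value
$f_j(\lambda)$ in one of two ways, always with fresh randomness.

\begin{algorithm}[h!]
\caption{Estimating the entropy by diagonal clipping.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} an $N$-structured density matrix $R$.
\STATE Compute $\widehat S$ by Algorithm~\ref{alg:taylor} with $\rho=1/(1+a)$ and $m=2q/a$. Set
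$\widehat T=0$.
\FOR{$j=2q+1,\dots,J$, and each node $\lambda\in I_j$, with weight $\omega$, of the rule in
Lemma~\ref{lem:quad}}
\IF{$2^j\le N^{1/3}$ or $\eta_j\ge1$}
\STATE Set $\pi_i=\min\{d_i,\theta_j\}/\tr R_j$, $\mu=\tr R_j/\lambda$ and $m'=\lceil(1+\mu)q\rceil$.
\STATE Run Algorithm~\ref{alg:proj} on $(\pi,\lceil\mu\rceil,m')$, and set
$Y=\sum_{k=0}^{m'-1}\big(\frac{\mu}{1+\mu}\big)^{k+1}X_k$.
\ELSE
\STATE Set $A=\lambda^{-1}\Gamma_j^{1/2}R\,\Gamma_j^{1/2}$, and draw $g$ uniformly from $\{-1,1\}^n$.
\STATE Solve $(A+I)x=Ag$ approximately by Lemma~\ref{lem:cd}, with $\kappa=1+1/\eta_j$ and
$\xi=\gamma^3$.
\STATE Set $Y=\|x\|^2+(g-x)^*A(g-x)$.
\ENDIF
\STATE Add $\omega Y$ to $\widehat T$.
\ENDFOR
\STATE \textbf{OUTPUT:} $\widehat S+\widehat T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $R\in\mathbb{C}^{n\times n}$ be
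any density matrix with $N$ non-zero entries, and let $0<\epsilon,\delta\le1/2$. The boosted version
of Algorithm~\ref{alg:main} returns $\hH$ such that, with probability at least $1-\delta$,
\[
|\hH-\HH(R)|\le\epsilon\,\HH(R).
\]
Its running time is
\[
\OO\left(\left(N+\left[\frac{N^{1-c\epsilon}}{\sqrt\epsilon}\min\Big\{\ln n,\frac1\epsilon\Big\}
+\frac{\sqrt N}{\epsilon^2}\right]\ln^2\frac1\epsilon\right)\ln\frac1\delta\right).
\]
\end{theorem}

We make three remarks, taking $\delta$ constant. First, for fixed $\epsilon$ the time is
$\OO(N)+o(N)$, and the constant in the first term does not depend on $\epsilon$. Second, the time is
$\tO(N/\sqrt\epsilon)$ whenever $\epsilon\ge N^{-1/3}$. Third, the term $N$ is necessary when the
entries are listed in arbitrary order. To see this, fix a density matrix $R_0$ and consider
$\frac{1-s}2\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)\oplus sR_0$ for $x=1$ and for
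$x=1/2$. As $s\to0$, the first entropy tends to zero and the second does not. The two lists differ
in only two places, and finding one of them in a randomly ordered list takes $\Omega(N)$ reads.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R$ be $N$-structured and write $\HH=\HH(R)$. By Lemma~\ref{lem:wrap}, it suffices to bound the
running time of Algorithm~\ref{alg:main} and to show that
\begin{equation}\label{eq:goal}
\E|\widehat S+\widehat T-\HH|\le13\gamma(1+\HH).
\end{equation}
For $p\in(0,1]$ and $\rho=1/(1+a)$, we have
\[
\sum_{k\ge1}\frac{\rho^k(1-p)^k}k=\ln\frac{1+a}{p+a},\qquad
\int_0^a\frac{d\lambda}{p+\lambda}=\ln\frac{p+a}p .
\]
Add these, multiply by $p$, and sum over the non-zero eigenvalues. With
$f(\lambda)=\tr(R(R+\lambda I)^{-1})$, we get
\begin{equation}\label{eq:split}
S+T=\HH+\ln(1+a),\qquad\text{where}\quad S=\sum_{k\ge1}\frac{\rho^kt_k(R)}k,\quad
T=\int_0^af(\lambda)\,d\lambda .
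\end{equation}
In particular $T\le\HH+a$. The next lemma shows that clipping hardly changes $T$.

\begin{lemma}\label{lem:clip}
Let $T'=\sum_{j=2q+1}^J\int_{I_j}f_j(\lambda)\,d\lambda$. Then $0\le T-T'\le a+4\gamma+\gamma\HH$.
\end{lemma}

\begin{proof}
Since $f\le n$, the interval $[0,2^{-J}]$ contributes at most $a$ to $T$. Now let $\lambda\in I_j$.
The matrices $R_j$ and $\Gamma_j^{1/2}R\,\Gamma_j^{1/2}$ have the same eigenvalues, so
\[
f_j(\lambda)=\tr\big(R\,(R+\lambda\Gamma_j^{-1})^{-1}\big).
\]
We have $I\preceq\Gamma_j^{-1}\preceq I+D/\theta_j$ and $\lambda/\theta_j\le2\eta_j$. Inversion
reverses the order $\preceq$. Also, $\psi^*M^{-1}\psi\ge1/(\psi^*M\psi)$ for every positive definite
$M$ and unit vector $\psi$. With $w_i=\psi_i^*D\psi_i$, it follows that
\[
f(\lambda)\ge f_j(\lambda)\ge\tr\big(R\,(R+\lambda I+2\eta_jD)^{-1}\big)
\ge\sum_i\frac{p_i}{p_i+\lambda+2\eta_jw_i}.
\]
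Hence $0\le T-T'\le a+\sum_{i:p_i>0}p_i\Delta_i$, where
\[
\Delta_i=\sum_j\int_{I_j}\left(\frac1{p_i+\lambda}-\frac1{p_i+\lambda+2\eta_jw_i}\right)d\lambda .
\]
The range $\lambda\le\gamma p_i$ contributes at most $\gamma$ to $\Delta_i$. If $\lambda\in I_j$ and
$\lambda>\gamma p_i$, then
\[
2\eta_j\le2\gamma\,(2/\lambda)^\gamma\le2\gamma\,(2/\gamma)^\gamma p_i^{-\gamma}\le3\gamma\,p_i^{-\gamma},
\]
because $(2/\gamma)^\gamma\le\sqrt2$ for $\gamma\le1/8$. We now use the identity
$\int_0^\infty\big(\frac1{p+\lambda}-\frac1{p+\lambda+y}\big)d\lambda=\ln(1+y/p)$, and then the fact
that $p_i^{-\gamma}\ge1$:
\[
\Delta_i\le\gamma+\ln\left(1+p_i^{-\gamma}\,\frac{3\gamma w_i}{p_i}\right)
\le\gamma+\gamma\ln\frac1{p_i}+\frac{3\gamma w_i}{p_i}.
\]
Finally $\sum_iw_i=\tr D=1$, so $\sum_ip_i\Delta_i\le4\gamma+\gamma\HH$.
\end{proof}

Next we analyze the two ways of estimating $f_j(\lambda)$.

\begin{lemma}\label{lem:node}
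At a node $\lambda\in I_j$ we have $Y=f_j(\lambda)+U+V$, where $\E U=0$ and $\Var U\le8/\lambda$.
\begin{enumerate}
\item[(a)] In the first branch $|V|\le\gamma f_j(\lambda)$. Given $\tr R_j$ and a constant-time
sampler for $\pi$, the time is $\OO\big(q(\sqrt N+\min\{2^j\sqrt N,\,N/\eta_j\})\big)$.
\item[(b)] In the second branch $\E|V|\le\gamma^3/\lambda$, and the time is $\OO(qN/\sqrt{\eta_j})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P=R_j/\tr R_j=\sum_i\pi_iv_iv_i^*$ and $\varrho=\mu/(1+\mu)$. Summing a geometric series
at each eigenvalue of $P$ gives
\[
f_j(\lambda)=\tr\big(\mu P(\mu P+I)^{-1}\big)=\sum_{k\ge0}\varrho^{k+1}t_k(P).
\]
Put $U=Y-\E Y$. Then $-V$ is the part of this series with $k\ge m'$. As $t_k(P)$ is non-increasing,
$|V|\le\varrho^{m'}f_j(\lambda)\le e^{-q}f_j(\lambda)\le\gamma f_j(\lambda)$. The coefficients
$\varrho^{k+1}$ are at most one and sum to at most $\mu\le1/\lambda$. Lemma~\ref{lem:var} with
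$\bar c=1$ gives $\Var U\le4\lceil\mu\rceil\le8/\lambda$.

By Lemma~\ref{lem:cost}, the time is $\OO(q(1+\mu)\chi(\pi))$. It remains to note that
$\chi(\pi)\le\sqrt N$, $\mu\le2^j$, and $\mu\max_i\pi_i\le\theta_j/\lambda\le1/\eta_j$.

(b) Let $B=A(A+I)^{-1}$ and $x_*=Bg$. Then $\tr B=f_j(\lambda)$ and
$\tr B^2\le\tr A\le1/\lambda$. Completing the square shows that, for every $x$,
\[
\|x\|^2+(g-x)^*A(g-x)=g^*Bg+\|x-x_*\|_{A+I}^2 .
\]
Put $U=g^*Bg-\tr B$ and $V=\|x-x_*\|_{A+I}^2$. Lemma~\ref{lem:hutch} gives $\E U=0$ and
$\Var U\le2/\lambda$. Because of the clipping, $A_{ii}\le\theta_j/\lambda\le1/\eta_j$, so
Lemma~\ref{lem:cd} applies with $\kappa=1+1/\eta_j\le2/\eta_j$. It gives the running time. Since
$\|x_*\|_{A+I}^2=g^*ABg\le g^*Ag$, it also gives $\E V\le\gamma^3\tr A\le\gamma^3/\lambda$.
\end{proof}

We now prove~\eqref{eq:goal}. The terms of $S$ with $k>m$ sum to at most
$\rho^m\HH\le e^{-am/2}\HH\le\gamma\HH$. Lemma~\ref{lem:taylor} therefore gives
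\begin{equation}\label{eq:errS}
\E|\widehat S-S|\le4\gamma+\gamma\HH .
\end{equation}
In what follows, sums without limits run over all nodes. Let $Q=\sum\omega f_j(\lambda)$. By
Lemma~\ref{lem:quad},
\begin{equation}\label{eq:errQ}
|Q-T'|\le\gamma T'\le\gamma(\HH+a).
\end{equation}
The weights on $I_j$ are positive and sum to $2^{-j}$, and every node in $I_j$ is at least $2^{-j}$.
By independence,
\[
\Var\Big(\sum\omega U\Big)\le8\sum\omega^2/\lambda\le8\sum\omega\le8a\le(3\gamma)^2 .
\]
The second branch requires $\eta_j<1$, that is, $j<q/\gamma$. Each such $j$ contributes at most
$\gamma^3$ to $\E\sum\omega|V|$, for a total of at most $q\gamma^2\le\gamma$. The first branch
contributes at most $\gamma Q\le2\gamma(\HH+a)$. Hence
\begin{equation}\label{eq:errT}
\E|\widehat T-Q|\le4\gamma+2\gamma(\HH+a).
\end{equation}
Combining Lemma~\ref{lem:clip} with~\eqref{eq:split}--\eqref{eq:errT}, we obtain
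\[
\E|\widehat S+\widehat T-\HH|\le12\gamma+2a+3\gamma a+5\gamma\HH\le13\gamma(1+\HH).
\]

Finally, we bound the running time. Computing $\widehat S$ costs $\OO(N+\sqrt Nq^2/\gamma^2)$. The
preprocessing of Lemma~\ref{lem:cost} does not depend on $\pi$ and is done once.

To build the samplers, split the indices into the buckets $\{i:2^{-l}<d_i\le2^{-l+1}\}$ for
$1\le l\le2J$, and one more bucket for $d_i\le2^{-2J}$. For each bucket, store its size, its total
weight, and an alias table for its weights $d_i$. This takes time $\OO(n+J)$. Each $\theta_j$ is a
power of two and is at least $2^{-2J}$. So, within each bucket, $\pi_i$ is either constant or
proportional to $d_i$. For each $j$ we thus obtain $\tr R_j$ and an alias table over the buckets in
time $\OO(J)$. The total, $\OO(J^2)$, is $\OO(q^2\sqrt N)$.

There are $\lceil\log_2n\rceil$ intervals, with $2q$ nodes each. By Lemma~\ref{lem:node}(a), the
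intervals with $2^j\le N^{1/3}$ cost $\OO(q^2N^{5/6})$ in total. Every other interval costs
$\OO(q^2(\sqrt N+N/\sqrt{\eta_j}))$ in either branch, because $1/\eta_j\le1/\sqrt{\eta_j}$ when
$\eta_j\ge1$. The terms $q^2\sqrt N$ sum to $\OO(q^2N^{5/6})$. Since
$\eta_j\ge\gamma2^{\gamma j}/2$,
\[
\sum_{j:\,2^j>N^{1/3}}\frac N{\sqrt{\eta_j}}
\le\frac{\sqrt2\,N}{\sqrt\gamma}\sum_{j:\,2^j>N^{1/3}}2^{-\gamma j/2}
=\OO\left(\frac{N^{1-\gamma/6}}{\sqrt\gamma}\min\Big\{\ln n,\frac1\gamma\Big\}\right).
\]
This bound also absorbs $N^{5/6}$. As $\gamma\ge\epsilon/2600$ and $q=\OO(L)$, the theorem follows.
\qed

\subsection{A comparison with earlier results}

Take $\delta$ constant. Bounding the minimum in Theorem~\ref{thm:main} by $1/\epsilon$ gives the
time $\OO(NL^2/\epsilon^{3/2}+\sqrt NL^2/\epsilon^2)$. For $\epsilon\ge e^{-\sqrt N}$ this is
$\OO(NL/\epsilon^2)$. So every density matrix is handled within the time that~\eqref{eq:old} allows
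for $u/\ell=1$, even after its term $\ln n$ is deleted.

For fixed $\epsilon$ and $N=\OO(n)$, the bounds of~\cite{MNSUW} and~\cite{DS} quoted above are
$\tO(n^{3/2})$ and $\tO(n^2)$, while ours is $\OO(n)$. For $\epsilon\ge N^{-1/3}$, our bound
$\tO(N/\sqrt\epsilon)$ also improves on the cost $N/\epsilon$ of the matrix-vector products in
Hutch++, even when the condition number is constant. The methods of~\cite{KDSGD,UCS,MMMW} keep one
advantage: they need only products with $R$, whereas we use its entries.

\section{Nearly pure density matrices}\label{sec:pure}

When $p_1$ is close to one, Algorithm~\ref{alg:wrap} subtracts a rank-one matrix and rescales what
remains. Its vectors $w_k$ are stored as in Lemma~\ref{lem:cost}.

\begin{algorithm}[h!]
\caption{Reduction to relative error.}\label{alg:wrap}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a density matrix $R$, an accuracy $\epsilon$, and a routine $\mathcal A$.
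\STATE If $\tr R^2\le3/4$, return $\mathcal A(R)$.
\STATE Set $\xi=\epsilon^2/4000$, $t=\lceil\log_9(1/\xi)\rceil$ and $b=\lceil t/\xi\rceil$. Set
$w_0=v_i$, where $i$ maximizes $(R^2)_{ii}/d_i$.
\STATE For $k=1,\dots,t$, draw fresh independent indices $j_1,\dots,j_b$ from $d$, and set
$w_k=\frac1b\sum_sv_{j_s}v_{j_s}^*w_{k-1}$.
\STATE If $w_t=0$, return $0$. Otherwise set $z=R^{1/2}w_t/\|w_t\|$, $\tilde p=\|z\|^2$ and
$\tilde\tau=1-\tilde p$.
\STATE If $\tilde\tau=0$, return $0$. Otherwise set $R'=(R-zz^*)/\tilde\tau$.
\STATE \textbf{OUTPUT:} $\phi(\tilde p)+\phi(\tilde\tau)+\tilde\tau\,\mathcal A(R')$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
The numbers $(R^2)_{ii}$ are the squared row norms of $R$, and they take time $\OO(N)$ to compute.
Step 4 uses $\OO(tb)=\OO(L^2/\epsilon^2)$ operations of Lemma~\ref{lem:cost}. If
$w_t=\sum_iy_iv_i$ and $x=D^{-1/2}y$, then $z=Rx/\sqrt{x^*Rx}$, which takes time $\OO(N)$. This
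proves the time bound.

Part (a) is trivial if $\tr R^2\le3/4$. Otherwise $p_1\ge\tr R^2>3/4$. The unit vector
$w=w_t/\|w_t\|$ lies in the range of $R$. Hence $R-zz^*=R^{1/2}(I-ww^*)R^{1/2}$ is positive
semidefinite, has trace $\tilde\tau$, and has rank one less than $R$. By interlacing for rank-one
updates, its eigenvalues $p_1'\ge\dots\ge p_n'$ satisfy
\begin{equation}\label{eq:interlace}
p_{i+1}\le p_i'\le p_i\quad(i<n),\qquad p_n'=0 .
\end{equation}
Since $\tilde\tau\le1$, part (a) follows.

We turn to (b). As $13\gamma\le\epsilon/100$, Markov's inequality shows that, except with
probability $0.05$,
\begin{equation}\label{eq:mixed}
|\mathcal A(R')-\HH(R')|\le\frac\epsilon5\,(1+\HH(R')).
\end{equation}
If $\tr R^2\le3/4$, Jensen's inequality gives $\HH(R)\ge-\ln\tr R^2\ge1/4$,
and~\eqref{eq:mixed} is already the desired bound. So assume that $\tr R^2>3/4$, and let
$\tau=1-p_1<1/4$.

\emph{The estimate $\tilde p$ is accurate.} The numbers $v_i^*Rv_i=(R^2)_{ii}/d_i$ have mean
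$\tr R^2$ under $d$, so $w_0^*Rw_0>3/4$. Let $\alpha=\psi_1^*w_0$. Then
$3/4<|\alpha|^2+(1-|\alpha|^2)/4$, that is, $|\alpha|^2>2/3$. Given $w_{k-1}$, the vector $w_k$ has
mean $Rw_{k-1}$, and
\[
\E\big[\|w_k-Rw_{k-1}\|^2\,\big|\,w_{k-1}\big]=\frac1b\,w_{k-1}^*(R-R^2)w_{k-1}
\le\frac\tau b\,\|w_{k-1}\|^2,
\]
because $p_i(1-p_i)\le\tau$ for all $i$. Let $u_k=w_k/p_1^k$ and $\nu_k=\E\|u_k-\E u_k\|^2$. Since
$\|\E u_k\|\le1$ and $p_1^{-2}\le2$, we get $\nu_k\le\nu_{k-1}+(2\tau/b)(1+\nu_{k-1})$. Therefore
\[
\nu_t\le(1+2\tau/b)^t-1\le4t\tau/b\le4\tau\xi .
\]
Moreover, $\|\E u_t-\alpha\psi_1\|^2\le(\tau/p_1)^{2t}\le4\tau\,9^{-t}\le4\tau\xi$. By Markov's
inequality, $\|u_t-\alpha\psi_1\|^2\le160\tau\xi$, except with probability $0.05$. When this holds,
$w_t\ne0$. The squared distance from $\psi_1$ to the line through $w$ is then
\[
1-|\psi_1^*w|^2\le\|\psi_1-u_t/\alpha\|^2\le240\tau\xi .
\]
Put $s=\epsilon/4$. As $p_1\ge\tilde p=w^*Rw\ge p_1|\psi_1^*w|^2$, we conclude that
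\[
0\le\Delta:=p_1-\tilde p=\tilde\tau-\tau\le s^2\tau .
\]
If $\tau=0$, the algorithm correctly returns $0$. From now on $\tau>0$.

\emph{Subtracting $zz^*$ nearly preserves the entropy.} Let
\[
\widetilde\HH=\phi(\tilde p)+\phi(\tilde\tau)+\tilde\tau\HH(R')=\phi(\tilde p)+\sum_{i<n}\phi(p_i').
\]
By~\eqref{eq:interlace}, the intervals $[p_{i+1},p_i']$ do not overlap, and their union $G$ has
length $\Delta$. The interval $[\tilde p,p_1]$ has the same length. Since $\phi'(x)=\ln(1/x)-1$,
\[
\widetilde\HH-\HH(R)=\int_G\ln\frac1x\,dx-\int_{\tilde p}^{p_1}\ln\frac1x\,dx .
\]
Both integrals lie between $0$ and $\int_0^{s^2\tau}\ln(1/x)\,dx$. Also, $p_i\le\tau$ for $i\ge2$,
which gives $\HH(R)\ge\tau\ln(1/\tau)\ge\tau$. Hence
\[
|\widetilde\HH-\HH(R)|\le s^2\tau\Big(1+2\ln\frac1s+\ln\frac1\tau\Big)
\le2s^2\Big(1+\ln\frac1s\Big)\HH(R)\le2s\,\HH(R)=\frac\epsilon2\,\HH(R).
\]

Finally, $\tilde\tau\le1/3$ implies $\phi(\tilde\tau)\ge\tilde\tau$. By~\eqref{eq:mixed}, the output
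differs from $\widetilde\HH$ by at most
$\frac\epsilon5\tilde\tau(1+\HH(R'))\le\frac\epsilon5\widetilde\HH\le\frac\epsilon4\HH(R)$. The total
error is at most $\epsilon\HH(R)$, and the two failure probabilities add up to at most $0.1$.
\end{proof}

\section{Conclusions and open problems}

The von Neumann entropy of every explicitly given density matrix can be approximated, to any fixed
relative error, in time linear in its number of non-zero entries. No assumption on the condition
number or the rank is needed, and complex matrices cost no more than real ones.

Our results are theoretical. We have not optimized the constants, analyzed rounding errors, or run
experiments. We also do not know whether the dependence on $\epsilon$ is optimal. The factor
$\epsilon^{-1/2}$ comes from solving linear systems whose smallest eigenvalue is about $\epsilon$
times their largest diagonal entry. It would be interesting to avoid those solves, or to show that
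they are unavoidable.

\appendix

\section{Accelerated coordinate descent}

The method below is due to Nesterov~\cite{Nes}, and its efficient implementation to Lee and
Sidford~\cite{LS}. The form of the iteration follows~\cite{AQRY}. We include a proof because our
matrices are complex and have a rank-one part.

\begin{lemma}\label{lem:cd}
Let $M\succeq I$ be given as a Hermitian matrix with at most $N\ge n$ non-zero entries minus a matrix
$\zeta\zeta^*$. Suppose that $M_{ii}\le\kappa$ for all $i$, where $\kappa>1$. Given the vector
$Mx_*$ and $\xi\in(0,1)$, one can compute $x$ with $\E\|x-x_*\|_M^2\le\xi\|x_*\|_M^2$ in time
$\OO(N\sqrt\kappa\ln(2/\xi))$.
\end{lemma}

\begin{proof}
Let $\sigma=1/\kappa$, $K=\sigma M$ and $h=\sqrt\sigma/n<1$. Then $K\succeq\sigma I$ and
$K_{ii}\le1$. Start from $x=z=0$. In each step, draw $i$ uniformly and set
\[
y=\frac{x+hz}{1+h},\qquad w=\frac{z+hx}{1+h},\qquad x^+=y-r_ie_i,\qquad z^+=w-\sigma^{-1/2}r_ie_i,
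\]
where $r=K(y-x_*)$. We claim that $\Phi=\|x-x_*\|_K^2+\sigma\|z-x_*\|^2$ satisfies
$\E\Phi^+\le(1-h)\Phi$. After a translation we may assume that $x_*=0$. Then
\[
\E\|x^+\|_K^2\le\|y\|_K^2-\frac{\|r\|^2}n,\qquad
\sigma\,\E\|z^+\|^2=\sigma\|w\|^2-2h\re(r^*w)+\frac{\|r\|^2}n .
\]
The identities $hw=y-(1-h)x$ and $w=(1-h)z+hy$ give, respectively,
\[
2h\re(r^*w)\ge(1+h)\|y\|_K^2-(1-h)\|x\|_K^2,\qquad
\sigma\|w\|^2\le(1-h)\sigma\|z\|^2+h\|y\|_K^2 .
\]
Combining the four relations proves the claim. Initially $\Phi\le2\|x_*\|_K^2$, so
$\lceil h^{-1}\ln(2/\xi)\rceil$ steps suffice.

For the implementation, note that $y+w=x+z$ and $y-w=\beta(x-z)$, where $\beta=(1-h)/(1+h)$. After
$k$ steps we represent the iterates as $x=u+\beta^ku'$ and $z=u-\beta^ku'$, and we also store
$\zeta^*u$ and $\zeta^*u'$. Then $y=u+\beta^{k+1}u'$, so $r_i$ is computed from row $i$ of the sparse
part of $M$. A step changes only coordinate $i$ of $u$ and $u'$. Its expected cost is therefore
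$\OO(N/n)$.
\end{proof}

\section{The quadrature rule}

Fej\'er's rule~\cite{Fej} on the $2q$ Chebyshev nodes of an interval has positive weights and is
exact for polynomials of degree less than $2q$. Its nodes and weights have closed forms, which take
time $\OO(q^2)$ to evaluate.

\begin{lemma}\label{lem:quad}
Let $F$ be a non-negative combination of functions $\lambda\mapsto1/(p+\lambda)$ with $p\ge0$. On
any interval $[b,2b]$ with $b>0$, Fej\'er's rule with $2q$ nodes integrates $F$ with relative error
at most $2^{-q}$.
\end{lemma}

\begin{proof}
It suffices to treat $F(\lambda)=1/(p+\lambda)$. Let $y=(3b/2-\lambda)/(p+3b/2)$. Then $|y|\le1/3$
on the interval, and $F=1/\big((p+3b/2)(1-y)\big)$. So $G=(1-y^{2q})F$ is a polynomial in $\lambda$
of degree $2q-1$, and $G\le F\le G/(1-9^{-q})$. Both the integral of $F$ and its quadrature therefore
lie between $\int G$ and $\int G/(1-9^{-q})$. They differ by at most
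$\int F/(9^q-1)\le2^{-q}\int F$.
\end{proof}

\end{document}
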